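# Worst Case Risk of the Least Squares Minimum Norm Estimator: the Spike Covariance Model is Least Favourable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much worse than the null estimator the minimum norm least squares estimator can be when the covariance matrix is arbitrary. For $n$ Gaussian samples, we show that the ratio of their prediction errors is stochastically smaller than $1+\chi^2_n/\chi^2_1$, in every dimension and for every covariance, parameter and noise level. The bound cannot be improved: it is approached exactly when the covariance has $n$ dominating spikes that carry a vanishing share of the response variance. The spike model is also least favourable among covariances with a prescribed effective rank. This yields the exact worst case variance over that class at finite sample size.

## 1 Introduction

A linear predictor can interpolate noisy data and still predict well. It can also predict very badly, as least squares does when the number of parameters $d$ equals the number of samples $n$. When $d>n$, the behaviour of the *minimum norm least squares* (MNLS) estimator depends on the covariance of the features. Its overfitting may be benign, tempered or catastrophic (Mallinar et al., 2022), and its risk curve may have several peaks (Chen et al., 2021).

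Mahdaviyeh and Naulet (2019) measure the MNLS estimator against the null estimator, which always predicts zero. They show that it wins by a wide margin when the covariance has a few diverging spikes and the parameter is aligned with them. We ask the opposite question. *By how much can the MNLS estimator lose to the null estimator, and which covariance makes it lose the most?*

It is not evident that the loss can be bounded at all. Neither the dimension nor the condition number is restricted, and for quickly decaying spectra the Gram matrix does not concentrate. We show that for Gaussian data there is an exact answer: no covariance does worse, at any quantile, than least squares fitted to pure noise at $d=n$. We also identify all the models with $d>n$ that approach this bound, and they are spike models. If the tail of the spectrum is required to have a large effective rank, the worst case is again a spike model. The spike model is usually adopted for convenience, but it turns out to control the risk of all the others.

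The proofs use no concentration inequality. We deform the norm being minimized until the leading feature is not penalized, and show that this can only increase a suitable bound on the error. An unpenalized feature can then be removed together with one sample, at the price of an independent factor whose law is known.

The rest of this section gives the model, earlier work and notation. Section 2 states the theorems, Section 3 discusses them, and Section 4 proves them. Appendix A lists the standard facts that we use.

### 1.1 Set up and assumptions

We observe $n$ independent pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ with $Y_i=\theta^TX_i+\xi_i$. The following assumption is in force throughout.

**Assumption 1 (Gaussian data).** The variables $X_i\sim N(0,\Sigma)$ and $\xi_i\sim N(0,\sigma^2)$ are independent, where $\Sigma\succ0$, $\sigma\ge0$ and $v:=\theta^T\Sigma\theta+\sigma^2>0$.

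Let $\mathbf X$ be the $n\times d$ design matrix and $\mathbf Y$ the vector of responses. The MNLS estimator is $\hat\theta=\mathbf X^\dagger\mathbf Y$. On a fresh pair, the null estimator has prediction error $v$. The prediction error of $\hat\theta$ and the ratio that we study are
$$L:=\sigma^2+(\hat\theta-\theta)^T\Sigma(\hat\theta-\theta),\qquad \rho:=L/v .$$
Averaging over the noise gives $\mathbb E[L\mid\mathbf X]=\sigma^2+B_{\mathbf X}(\theta)^2+V_{\mathbf X}$, with bias and variance
$$B_{\mathbf X}(\theta)^2=\|\Sigma^{1/2}(I-\mathbf X^\dagger\mathbf X)\theta\|^2,\qquad V_{\mathbf X}=\sigma^2\|\Sigma^{1/2}\mathbf X^\dagger\|_F^2 .$$

### 1.2 Spike model and effective rank

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with eigenvectors $u_1,\dots,u_d$. In the spike model of Johnstone (2001), $m$ eigenvalues stand above a flat tail. Following Bartlett et al. (2020), we measure a general tail by the effective ranks
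$$r_m(\Sigma):=\frac{\sum_{j>m}\lambda_j}{\lambda_{m+1}},\qquad R_m(\Sigma):=\frac{(\sum_{j>m}\lambda_j)^2}{\sum_{j>m}\lambda_j^2}.$$
Both equal $r$ for the spike covariance
$$\Sigma_{m,r}(t):=\operatorname{diag}(tI_m,I_r),\qquad t\ge1.$$

### 1.3 Related work

Bartlett et al. (2020) and Tsigler and Bartlett (2023) determine the risk up to constants when $r_m\ge bn$ for some $m\le n/c$, where $b$ and $c$ are large constants. Koehler et al. (2021) obtain the right leading constant for Gaussian data in the benign regime. Hastie et al. (2022) and Cheng and Montanari (2024) approximate the risk by a deterministic formula, with errors that depend on the spectrum. These results do not cover all covariances at a given $n$.

Zhou et al. (2024) bound the ratio of the ridgeless risk to the best ridge risk in terms of effective ranks, and observe that pure noise is the worst target. Their theorems concern the deterministic formula. Ours concern the actual error and its distribution, with the null estimator as the reference.

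In the other direction, Holzmüller (2021) proves a universal *lower* bound, $\mathbb EV_{\mathbf X}\ge\sigma^2n/(d+1-n)$ for $d\ge n$. Zhu and Lu (2026) find the tail exponent of the risk for isotropic designs. We know of no earlier sharp upper bound that is free of $\Sigma$.

The result closest in form to ours is due to Witten and Candès (2015). They show that a spike spectrum is the worst input, in stochastic order, for the randomized range finder. In our terms, they control $\sup_{\|\theta\|=1}B_{\mathbf X}(\theta)^2/\lambda_{m+1}$, using the fact that the bias increases with every eigenvalue. That monotonicity fails for $V_{\mathbf X}$, which is unchanged when $\Sigma$ is rescaled, and Lemma 5 below takes its place. Our removal of an infinite spike in Lemma 6 is the classical Frisch–Waugh elimination, and a similar computation appears in their paper.

### 1.4 Notations

For independent chi-square variables we put
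$$T_{a,b}:=1+\chi_a^2/\chi_b^2,\qquad T_{0,b}:=1.$$
In a product, each $T_{a,b}$ is independent of the other factors.

We write $U\le_{\rm st}U'$ if $\mathbb Ef(U)\le\mathbb Ef(U')$ for every bounded, continuous, coordinatewise nondecreasing $f$. For real variables this means $\mathbb P(U>t)\le\mathbb P(U'>t)$ for all $t$. The order passes to limits in distribution, which we denote by $\Rightarrow$.

The vector of nonzero singular values of a matrix $M$, in decreasing order, is $\operatorname{sv}(M)$, and $\|M\|$ is the largest of them. A *Gaussian matrix* has independent $N(0,1)$ entries.

## 2 Main results

### 2.1 Bounds on the risk for an arbitrary covariance

**Theorem 1.** *For all $n,d,\Sigma,\theta$ and $\sigma$,*
$$\rho\ \le_{\rm st}\ T_{n,1}=1+\frac{\chi_n^2}{\chi_1^2}.$$
*In particular, $L\le\big(1+\frac{2n}{\pi\delta^2}\big)v$ with probability at least $1-\delta$.*

Equality in law holds when $d=n$ and $\theta=0$. The next theorem describes all the ways of approaching it when $d>n$.

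**Theorem 2.** *Fix $n$, and consider any sequence of models $(d,\Sigma,\theta,\sigma)$ with $d>n$. Then $\rho\Rightarrow T_{n,1}$ if and only if*
$$\tau:=\frac{\sum_{j>n}\lambda_j}{\lambda_n}\to0\qquad\text{and}\qquad\alpha:=\frac1v\sum_{j\le n}\lambda_j(u_j^T\theta)^2\to0 .$$

Mahdaviyeh and Naulet (2019) bound two quantities: the variance, and the normalized bias uniformly over a cone of parameters. The same spike model is least favourable for the variance, and for the bias when the cone is the whole space.

**Theorem 3.** *Let $d>n$, and let $G$ and $G'$ be independent Gaussian matrices of sizes $n\times n$ and $n\times(d-n)$. For every $\Sigma$,*
$$\operatorname{sv}(\Sigma^{1/2}\mathbf X^\dagger)\le_{\rm st}\operatorname{sv}(G^{-1}),\qquad \sup_{\theta\ne0}\frac{B_{\mathbf X}(\theta)^2}{\theta^T\Sigma\theta}\le_{\rm st}1+\|G^{-1}G'\|^2 .$$
*In particular, $V_{\mathbf X}\le_{\rm st}\sigma^2\|G^{-1}\|_F^2$. In each case, the left side converges in law to the right side for $\Sigma=\Sigma_{n,d-n}(t)$ as $t\to\infty$.*

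**Remark.** Theorem 1 also holds for the interpolator of minimum norm in any fixed Euclidean metric, by a linear change of variables. It holds for ridge regression with any fixed penalty $\gamma>0$ as well. To see this, append $N$ independent features of variance $\gamma/N$ with zero coefficients, as in Kobak et al. (2020). As $N\to\infty$, the Gram matrix tends to $\mathbf X\mathbf X^T+\gamma I$, and the new coordinates contribute $O_{\mathbb P}(1/N)$ to $L$.

### 2.2 Bounds on the risk for a given effective rank

The bound improves when the spectrum has a long tail. The next theorem puts no condition on the size or the separation of the first $m$ eigenvalues.

**Theorem 4.** *Let $0\le m<n$ and $r>n-m$ be integers, and set*
$$\rho_*:=T_{m,\,n-m+1}\;T_{n-m,\,m+r-n+1}.$$

1. *If $r_m(\Sigma)\ge r$, then $\mathbb Ef(\rho)\le\mathbb Ef(\rho_*)$ for all $\theta,\sigma$ and every nondecreasing convex $f:[0,\infty)\to\mathbb R$. If moreover $\lambda_{m+1}=\lambda_d$, then $\rho\le_{\rm st}\rho_*$.*
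2. *If $\Sigma=\Sigma_{m,r}(t)$ and $\theta=0$, then $\rho\Rightarrow\rho_*$ as $t\to\infty$.*

*Consequently, when $m\le n-2$ and $m+r\ge n+2$,*
$$\sup\mathbb E\rho\ =\ 1+\sup\frac{\mathbb EV_{\mathbf X}}{\sigma^2}\ =\ \frac{(n-1)(r-1)}{(n-m-1)(m+r-n-1)},\tag{1}$$
*where the suprema are over all models with $r_m(\Sigma)\ge r$ and $\sigma>0$, in any dimension.*

**Remark.** The first factor of $\rho_*$ is the cost of fitting $m$ coefficients by least squares. The second is the cost of interpolating the remaining $n-m$ equations with $r$ isotropic features. If $m=n-1\ge1$ or $m+r=n+1$, one of these factors has infinite mean, and the suprema in (1) are infinite.

## 3 Discussion

### 3.1 General discussion

Theorem 1 puts a ceiling on catastrophic overfitting. Since $T_{n,1}/n\Rightarrow1/\chi_1^2$, the largest possible median of $\rho$ is about $2.2n$ for large $n$. However many peaks a Gaussian risk curve has, none exceeds the pure noise peak at $d=n$, once the error is normalized by $v$. This applies to spectra such as $\lambda_j=e^{-j}$, whose effective ranks are all bounded.

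For a tail of order one, the condition $\tau\to0$ in Theorem 2 reads $(d-n)/\lambda_n\to0$. This is the strong spike condition of Mahdaviyeh and Naulet (2019), taken at a fixed sample size and with as many spikes as samples. Their results show that a few strong spikes carrying the signal are very favourable to interpolation. Ours show that $n$ strong spikes missing the signal are the worst possible.

### 3.2 Comparison with earlier variance bounds

Equation (1) can be written as
$$\frac{\mathbb EV_{\mathbf X}}{\sigma^2}\le\frac m{n-m-1}+\frac{n-1}{n-m-1}\cdot\frac{n-m}{m+r-n-1}.\tag{2}$$
In the model of Mahdaviyeh and Naulet (2019), $m$ is fixed, $d/n\to\infty$, $\lambda_{m+1}\to c_1$ and $\lambda_d\to c_2$. Then (2) gives
$$\mathbb EV_{\mathbf X}\le(1+o(1))\,\sigma^2\Big(\frac mn+\frac{c_1n}{c_2d}\Big).$$
Their bound has an additional term that grows with $\lambda_1$, although it is stated almost surely and beyond Gaussian data.

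Bartlett et al. (2020) obtain the rate $k/n+n/R_k$ for a suitable index $k$. For an individual spectrum, this can be of smaller order than (2). On the other hand, (2) is exact over its class, and it holds up to the point where the worst case becomes infinite.

It also detects every case in which their rate vanishes. Indeed, the Cauchy–Schwarz inequality gives $r_{k+\ell}\ge\sqrt{\ell R_k}-\ell$. If $k=o(n)$ and $R_k/n\to\infty$, take $\ell=\lceil n\sqrt{n/R_k}\,\rceil$ and $m=k+\ell$. Then $m=o(n)$ and $r_m/n\to\infty$.

For the deterministic formula, Zhou et al. (2024) bound the ratio by $(1-m/n)^{-2}(1-n/R_m)^{-1}$ when $R_m>n$. For flat tails, (1) shows that the true worst case is close to $(1-m/n)^{-1}(1-(n-m)/r)^{-1}$ in large samples.

### 3.3 Further directions

We do not know whether the stochastic order holds in Theorem 4 when the tail is not flat. It would also be useful to extend Theorem 1 beyond Gaussian data. Some small ball condition is needed: for $n=d=1$ and $\theta=0$, the tail of $\rho$ is governed by the mass of $X_1$ near zero.

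## 4 Proofs

### 4.1 Preliminaries

We work in the eigenbasis of $\Sigma$. Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $\beta=\Lambda^{1/2}\theta$. Then $\mathbf X=Z\Lambda^{1/2}$ for a Gaussian matrix $Z$, and $\mathbf Y=Z\beta+\xi$.

Let $Z$ have full row rank, and let $Q\succeq0$ be positive definite on $\ker Z$. We write $W(Q)y$ for the minimizer of $x^TQx$ subject to $Zx=y$. It is characterized by
$$Zx=y,\qquad Qx\perp\ker Z.\tag{3}$$
Thus $W(Q)$ is a matrix depending continuously on $Q$. If $Q\succ0$, it equals $Q^{-1}Z^T(ZQ^{-1}Z^T)^{-1}$. If $Z$ has no rows, the minimizer is $0$.

For $d\ge n$ we have $\Lambda^{1/2}\mathbf X^\dagger=W(\Lambda^{-1})$, so that
$$L=\sigma^2+\|W(\Lambda^{-1})\mathbf Y-\beta\|^2,\qquad v=\sigma^2+\|\beta\|^2 .$$
Whenever we change $\Lambda$ below, we keep $\beta$ fixed. In particular, rescaling $\Lambda$ changes neither $L$ nor $v$.

The first lemma is deterministic. It compares two penalties, and compensates for the change of penalty by changing the responses.

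**Lemma 5 (Lowering the penalty).** *Let $Q'\succeq0$ be positive definite on $\ker Z$. Let $H\succeq0$, $h>0$ and $Q=Q'+hH$. For any vectors $y$ and $\phi$, put $x=W(Q)y$ and $x'=W(Q')(y-hZ\phi)$. Then*
$$x^THx-2\phi^TQx\ \le\ x'^THx'-2\phi^TQ'x' .$$

**Proof.** Let $u=W(Q')y$ and $\psi=W(Q')Z\phi$, so that $x'=u-h\psi$. The vectors $\phi-\psi$ and $u-x$ lie in $\ker Z$. By (3), the vectors $Qx$, $Q'u$ and $Q'\psi$ are orthogonal to $\ker Z$. Hence
$$\begin{aligned}\phi^TQx&=\psi^TQx=\psi^TQ'u+(u-x')^THx,\\ \phi^TQ'x'&=\psi^TQ'x'=\psi^TQ'u-h\,\psi^TQ'\psi .\end{aligned}$$
The right side of the claim minus its left side is therefore
$$(x'-x)^TH(x'-x)+2h\,\psi^TQ'\psi+2(u-x)^THx .$$
The first two terms are nonnegative. So is the third, because
$$h(u-x)^THx=-(u-x)^TQ'x=(u-x)^TQ'(u-x).\qquad\blacksquare$$

**Lemma 6 (Removing an unpenalized feature).** *Let $Z$ be a $k\times p$ Gaussian matrix with $1\le k<p$. Let $Q=\operatorname{diag}(0,\tilde Q)\succeq0$ be deterministic with $\dim\ker Q\le k$. Choose an orthogonal matrix $O$, depending only on the first column of $Z$, such that*
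$$OZ=\begin{pmatrix}\omega&g^T\\0&\tilde Z\end{pmatrix},\qquad\omega>0.$$
*Then $\omega,g,\tilde Z$ are independent, $\omega^2\sim\chi_k^2$, and $g$ and $\tilde Z$ are standard Gaussian. If $Oy=(y_1,\tilde y)$, then*
$$x:=W(Q)y=\Big(\frac{y_1-g^T\tilde x}{\omega},\ \tilde x\Big),\qquad\tilde x:=\tilde W(\tilde Q)\tilde y,\tag{4}$$
*where $\tilde W$ is defined from $\tilde Z$.*

*Suppose further that $y=Z\beta+\xi$, where $\beta=(\beta_1,\tilde\beta)$ is deterministic and $\xi\sim N(0,\sigma^2I_k)$ is independent of $Z$. Then $\tilde y=\tilde Z\tilde\beta+\tilde\xi$ is a model of the same form. Conditionally on $(\tilde Z,\tilde\xi)$,*
$$(x_1-\beta_1)^2\ \sim\ (T_{1,k}-1)\big(\sigma^2+\|\tilde x-\tilde\beta\|^2\big).\tag{5}$$

**Proof.** Almost surely $\ker Q\cap\ker Z=\{0\}$, and likewise for $\tilde Q$ and $\tilde Z$, so the minimizers are defined. Given the first column of $Z$, the rotation $O$ preserves the joint law of the other columns and of $\xi$. This gives the statements on laws and independence.

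After the rotation, $x_1$ appears only in the first constraint, and it does not appear in the objective. This gives (4).

Finally, write $O\xi=(\xi_1,\tilde\xi)$. Then $x_1-\beta_1=\big(g^T(\tilde\beta-\tilde x)+\xi_1\big)/\omega$. Since $\tilde x$ is a function of $(\tilde Z,\tilde\xi)$, (5) follows. $\blacksquare$

### 4.2 Upper bound on the prediction error

The next lemma removes the first $m$ eigenvalues from the problem. Theorems 1 and 4 are deduced from it in Section 4.3.

**Lemma 7.** *Let $0\le m\le n<d$, and rescale $\Lambda$ so that $\lambda_{m+1}=1$. Let $\Lambda_>$ and $\beta_>$ be the restrictions of $\Lambda$ and $\beta$ to the coordinates $j>m$. Let $Z_>$ be an $(n-m)\times(d-m)$ Gaussian matrix, and let $\xi_>\sim N(0,\sigma^2I_{n-m})$ be independent of it. Put*
$$A=Z_>\Lambda_>Z_>^T,\qquad w=Z_>(I-\Lambda_>)\beta_>+\xi_> .$$
*Then*
$$L\ \le_{\rm st}\ T_{m,n-m+1}\,\big(v+w^TA^{-1}w\big),$$
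*where $w^TA^{-1}w=0$ if $m=n$.*

**Proof.** The right side does not involve $\lambda_1,\dots,\lambda_m$, and $L$ is continuous in them. We may therefore assume $\lambda_1>\dots>\lambda_m>1$. Put $s_0=0$ and $s_k=1/\lambda_k$, so that $s_0<\dots<s_m<1$. Define
$$H=\operatorname{diag}\big(\max(1,\lambda_j^{-1})\big),\qquad\phi=\Lambda\beta,\qquad Q_s=\Lambda^{-1}-sH,\qquad\beta_s=\beta-s\phi .$$
As $s$ grows, the penalties of the first $m$ coordinates reach zero one after another. The choice of $H$ ensures that the other penalties are only multiplied by the common factor $1-s$.

At *stage $k$*, for $0\le k\le m$, we restrict these four objects to the coordinates $j>k$. We take an $(n-k)\times(d-k)$ Gaussian matrix $Z$ and independent noise $\xi\sim N(0,\sigma^2I_{n-k})$, and set
$$x=W(Q_s)(Z\beta_s+\xi),\qquad F_k(s)=v+x^THx-2\phi^TQ_sx .$$
The constant $v$ is the same at every stage. We use $s=s_k$, for which $Q_s\succ0$. If $k<m$ we also use $s=s_{k+1}$, for which only the first diagonal entry of $Q_s$ vanishes.

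*Step 1: $F_k$ bounds the error at stage $k$.* We claim that, for $s=s_k$,
$$F_k(s)\ge\sigma^2+\|x-\beta_s\|^2 .\tag{6}$$
Since $v\ge\sigma^2+\sum_{j>k}\beta_j^2$, it suffices to compare the two sides coordinate by coordinate. For $k<j\le m$, the difference is
$$\beta_j^2\big(1-(1-s\lambda_j)^2\big),$$
which is nonnegative because $0\le s\lambda_j\le1$. For $j>m$, the difference is
$$\begin{aligned}&\beta_j^2+\frac{x_j^2}{\lambda_j}-2(1-s)\beta_jx_j-\big(x_j-(1-s\lambda_j)\beta_j\big)^2\\&\qquad=\frac{1-\lambda_j}{\lambda_j}(x_j+s\lambda_j\beta_j)^2+s(2-s)\lambda_j\beta_j^2\ \ge\ 0 .\end{aligned}$$
This proves (6). In particular, $L\le F_0(0)$.

*Step 2: passing to the next stage.* Let $k<m$. Lemma 5 with $h=s_{k+1}-s_k$ gives
$$F_k(s_k)\le F_k(s_{k+1})$$
for the same $(Z,\xi)$.

At $s=s_{k+1}$, the entries of $Q_s$ and $\beta_s$ with index $k+1$ vanish, and that of $H$ equals $1$. By Lemma 6,
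$$F_k(s_{k+1})=F_{k+1}(s_{k+1})+x_{k+1}^2,$$
where $F_{k+1}$ is computed from $(\tilde Z,\tilde\xi)$. We apply (5) to $x_{k+1}^2$, and then (6) at stage $k+1$. This yields
$$F_k(s_k)\ \le_{\rm st}\ T_{1,n-k}\,F_{k+1}(s_{k+1}).$$
Iterating and using (A.2), we obtain $L\le_{\rm st}T_{m,n-m+1}F_m(s_m)$.

*Step 3: the last stage.* If $m=n$, there are no constraints left, so $x=0$ and $F_m(s_m)=v$.

Otherwise, let $s=s_m$. At this stage $H=\Lambda_>^{-1}$ and $Q_s=(1-s)\Lambda_>^{-1}$. Hence $x=\Lambda_>Z_>^TA^{-1}y$, where $y=Z_>\beta_s+\xi_>$. Put $p=(1-s)Z_>\Lambda_>\beta_>$, and note that $y-p=w$. Then
$$F_m(s)=v+y^TA^{-1}y-2p^TA^{-1}y\le v+w^TA^{-1}w .\qquad\blacksquare$$

### 4.3 Proof of Theorems 1 and 4

**Theorem 1.** For $d>n$, take $m=n$ in Lemma 7. For $d\le n$, the estimator is ordinary least squares, and (A.1) gives $L\sim\sigma^2T_{d,n-d+1}\le_{\rm st}vT_{n,1}$. The explicit bound follows because the density of $\chi_1$ is at most $\sqrt{2/\pi}$:
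$$\mathbb P(T_{n,1}>1+t)=\mathbb P\big(\chi_1<\chi_n/\sqrt t\big)\le\sqrt{2n/(\pi t)} .$$

**Theorem 4, item 1.** The assumption forces $d\ge m+r>n$, so Lemma 7 applies. With $\lambda_{m+1}=1$, the vector $(\lambda_j)_{j>m}$ lies in the polytope
$$\Big\{t\in[0,1]^{d-m}:\ \sum_jt_j\ge r\Big\}.$$
A vertex of this polytope has at most one fractional coordinate, and it can have one only if the sum equals $r$. Since $r$ is an integer, every vertex has entries in $\{0,1\}$.

It follows that $\Lambda_>=\mathbb E_SP_S$, where $S$ is an independent random set of at least $r$ coordinates and $P_S$ is the coordinate projection. Therefore $(w,A)=\mathbb E_S(w_S,A_S)$, where
$$w_S=Z_>(I-P_S)\beta_>+\xi_>,\qquad A_S=Z_>P_SZ_>^T .$$
The function $w^TA^{-1}w=\sup_a(2a^Tw-a^TAa)$ is jointly convex in $(w,A)$. Lemma 7 and Jensen's inequality give
$$\mathbb Ef(\rho)\le\mathbb Ef\Big(T_{m,n-m+1}\big(1+w_S^TA_S^{-1}w_S/v\big)\Big).$$

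Given $S$, the variables $w_S$ and $A_S$ use disjoint columns of $Z_>$, so they are independent. Moreover, $w_S\sim N(0,v_SI)$ with $v_S\le v$. By (A.1),
$$1+w_S^TA_S^{-1}w_S/v\ \le_{\rm st}\ T_{n-m,\,m+|S|-n+1}\ \le_{\rm st}\ T_{n-m,\,m+r-n+1}.$$
This proves the first assertion. If the tail is flat, then $\Lambda_>=I$ and Jensen's inequality is not needed, which gives $\rho\le_{\rm st}\rho_*$.

**Theorem 4, item 2.** As $t\to\infty$, the matrix $W(\Lambda^{-1})$ converges almost surely to $W(\operatorname{diag}(0_m,I_r))$. For this limit, and with $\beta=0$, apply Lemma 6 a total of $m$ times. By (5) and (A.2), the error has the law of
$$T_{m,n-m+1}\big(\sigma^2+\xi_>^T(Z_>Z_>^T)^{-1}\xi_>\big).$$
By (A.1), this is the law of $\sigma^2\rho_*$.

**Equation (1).** Item 1 gives $\mathbb E\rho\le\mathbb E\rho_*$. Item 2 and Fatou's lemma show that this value is approached with $\theta=0$, in which case $\mathbb E\rho=1+\mathbb EV_{\mathbf X}/\sigma^2$. The value of $\mathbb E\rho_*$ follows from (A.3). $\blacksquare$

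### 4.4 Proof of Theorem 3

Let $q=d-n$. For a penalty $Q$, write $W=W(Q)$ and $\Pi=I-WZ$. The matrix $\Pi$ is a projection onto $\ker Z$, so it has $q$ nonzero singular values, all at least $1$. For $Q=\Lambda^{-1}$, the supremum in the theorem equals $\|\Pi\|^2$.

Write $Z=(G,G')$. The penalty $Q_*=\operatorname{diag}(0_n,I_q)$ gives
$$W_*=\begin{pmatrix}G^{-1}\\0\end{pmatrix},\qquad\Pi_*=\begin{pmatrix}0&-G^{-1}G'\\0&I_q\end{pmatrix}.$$
Thus $\|\Pi_*\|^2=1+\|G^{-1}G'\|^2$, and the statement about limits follows from the continuity of $W(Q)$. It remains to prove that, for every diagonal $Q\succ0$,
$$\operatorname{sv}(W)\le_{\rm st}\operatorname{sv}(W_*),\qquad\operatorname{sv}(\Pi)\le_{\rm st}\operatorname{sv}(\Pi_*).\tag{7}$$

We use induction on $n$ with $q$ fixed. The case $n=0$ is trivial. By continuity and a permutation of the coordinates, we may assume that the smallest diagonal entry $h$ of $Q$ is simple and comes first. Then $Q'=Q-hI=\operatorname{diag}(0,\tilde Q)$ with $\tilde Q\succ0$. Let $W'$ and $\Pi'$ correspond to $Q'$.

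*Lowering the penalty.* Lemma 5 with $H=I$ and $\phi=0$ gives $W^TW\preceq W'^TW'$. Hence $\operatorname{sv}(W)\le\operatorname{sv}(W')$ coordinatewise.

Next apply the lemma with $H=I$, $y=Z\beta$ and $\phi=Q^{-1}\beta$, for an arbitrary $\beta$. With $D=I-hQ^{-1}$, it reads
$$\|\Pi\beta\|^2-\|\beta\|^2\le\|\Pi'D\beta\|^2-\|D\beta\|^2 .$$
Hence $\Pi^T\Pi-I\preceq D(\Pi'^T\Pi'-I)_+D$, where the subscript denotes the positive part. Conjugating a positive semidefinite matrix by the contraction $D$ does not increase any of its ordered eigenvalues. Since the entries of $\operatorname{sv}(\Pi')$ are at least $1$, we get $\operatorname{sv}(\Pi)\le\operatorname{sv}(\Pi')$.

*Removing the first feature.* By (4),
$$W'O^T=\begin{pmatrix}1/\omega&-g^T\tilde W/\omega\\0&\tilde W\end{pmatrix},\qquad\Pi'=\begin{pmatrix}0&-g^T\tilde\Pi/\omega\\0&\tilde\Pi\end{pmatrix},$$
where $\tilde W$ and $\tilde\Pi$ belong to the problem $(\tilde Z,\tilde Q)$ with $n-1$ samples. Insert their singular value decompositions. Since $g$ is an independent standard Gaussian vector,
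$$\operatorname{sv}(W')\sim\operatorname{sv}\big(\Gamma_1\operatorname{diag}(1,\operatorname{sv}(\tilde W))\big),\qquad\operatorname{sv}(\Pi')\sim\operatorname{sv}\big(\Gamma_2\operatorname{diag}(\operatorname{sv}(\tilde\Pi))\big).\tag{8}$$
Here
$$\Gamma_1=\begin{pmatrix}1/\omega&-g_1^T/\omega\\0&I_{n-1}\end{pmatrix},\qquad\Gamma_2=\begin{pmatrix}-g_2^T/\omega\\I_q\end{pmatrix},$$
with standard Gaussian vectors $g_1,g_2$ independent of $(\omega,\tilde Z)$.

For a nonnegative diagonal matrix $\Delta$, the eigenvalues of $\Gamma\Delta^2\Gamma^T$ are nondecreasing in each entry of $\Delta$. The identities (8) also hold for $W_*$ and $\Pi_*$, with the starred matrices for $n-1$ samples on the right. The induction hypothesis therefore gives (7). $\blacksquare$

### 4.5 Proof of Theorem 2

Normalize so that $v=1$ and $\lambda_n=1$. Then $\mathbf Y\sim N(0,I_n)$ and $\tau=\sum_{j>n}\lambda_j$. Let $W=W(\Lambda^{-1})$ and $x=W\mathbf Y$.

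**The limit when $\tau\to0$.** Split the coordinates after index $n$, and write $Z=(G,G')$. Put
$$A=G'\Lambda_>G'^T,\qquad M=G\Lambda_\le G^T+A\succeq GG^T .$$
Since $x=\Lambda Z^TM^{-1}\mathbf Y$ and $\Lambda_>^2\preceq\Lambda_>$, we have
$$x_\le=G^{-1}(\mathbf Y-AM^{-1}\mathbf Y),\qquad\|x_>\|^2\le\|A\|\,\|M^{-1}\mathbf Y\|^2 .$$
The laws of $G$ and of $\mathbf Y$ do not vary along the sequence, and $\mathbb E\|A\|\le n\tau\to0$. Hence $\|x-x^\circ\|\to0$ in probability, where $x^\circ=(G^{-1}\mathbf Y,0)$.

The vector $\mathbf Y-G\beta_\le$ is $N(0,(1-\alpha)I_n)$ and independent of $G$. By (A.1),
$$\sigma^2+\|x^\circ-\beta\|^2=1-\alpha+\|G^{-1}(\mathbf Y-G\beta_\le)\|^2\ \sim\ (1-\alpha)T_{n,1}.$$
So, given that $\tau\to0$, we have $\rho\Rightarrow T_{n,1}$ if and only if $\alpha\to0$.

**Necessity of $\tau\to0$.** We show that
$$\mathbb E\sqrt\rho\le C_n(1+1/\tau)^{1/6},\tag{9}$$
where $C_n$ denotes a constant depending only on $n$. This is enough. Indeed, $\mathbb E\sqrt{T_{n,1}}=\infty$, so by Fatou's lemma $\rho\Rightarrow T_{n,1}$ implies $\mathbb E\sqrt\rho\to\infty$, and (9) then forces $\tau\to0$.

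Let $z^T$ be the last row of $Z$, and let $\check Z$ consist of the other rows. Put
$$K=\Lambda-\Lambda\check Z^T(\check Z\Lambda\check Z^T)^{-1}\check Z\Lambda\succeq0,$$
with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For $n=1$ this means $K=\Lambda$. By (3), the last column of $W$ is $w_n=Kz/(z^TKz)$. Consequently
$$\|w_n\|^{-2}\ge\frac{z^TKz}{\mu_1}=\zeta_1^2+U,\qquad U:=\sum_{j\ge2}\frac{\mu_j}{\mu_1}\zeta_j^2,$$
where the $\zeta_j$ are independent standard normal variables given $K$.

We integrate over $\zeta_1$ using $\int(t^2+U)^{-3/4}dt=CU^{-1/4}$. We then apply Jensen's inequality to the weighted sum $U$, and use $\mathbb E|\zeta_j|^{-1/2}<\infty$. This gives
$$\mathbb E\big[\|w_n\|^{3/2}\mid K\big]\le C\Big(\frac{\mu_1}{\sum_{j\ge2}\mu_j}\Big)^{1/4}.\tag{10}$$
Since $\Lambda-K$ has rank $n-1$, Weyl's inequality gives $\mu_j\ge\lambda_{j+n-1}$. Hence $\sum_{j\ge2}\mu_j\ge\tau$.

To bound $\mu_1$ we follow Halko et al. (2011). We have
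$$\operatorname{Tr}K=\min_J\|(I-J\check Z)\Lambda^{1/2}\|_F^2.$$
Let $\check z_j$ be the columns of $\check Z$, and let $\check G$ consist of the first $n-1$ of them. Choosing $J=\binom{\check G^{-1}}{0}$ gives
$$\mu_1\le\operatorname{Tr}K\le\sum_{j\ge n}\lambda_j\big(1+\|\check G^{-1}\check z_j\|^2\big).$$
Given $\check G$, the right side has mean $(1+\tau)(1+\|\check G^{-1}\|_F^2)$. By (A.1), $\|\check G^{-1}\|_F^2$ is a sum of $n-1$ variables with law $1/\chi_1^2$, so its fourth root is integrable. Jensen's inequality then yields $\mathbb E\mu_1^{1/4}\le C_n(1+\tau)^{1/4}$.

By (10) and symmetry, every column $w_i$ of $W$ satisfies $\mathbb E\|w_i\|^{3/2}\le C_n(1+1/\tau)^{1/4}$. Finally,
$$\sqrt\rho\le1+\|x\|\le1+\sum_{i=1}^n|Y_i|\,\|w_i\|,$$
and Hölder's inequality with exponents $3$ and $3/2$ gives (9). $\blacksquare$

## A Random matrix facts

Let $Z$ be a $k\times p$ Gaussian matrix with $p\ge k$. For a fixed unit vector $e$ and an independent $g\sim N(0,I_k)$,
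$$e^T(ZZ^T)^{-1}e\sim\frac1{\chi^2_{p-k+1}},\qquad 1+g^T(ZZ^T)^{-1}g\sim T_{k,p-k+1}.\tag{A.1}$$
See Muirhead (1982, Theorem 3.2.12).

The ratio $(\chi_a^2+\chi_b^2)/\chi_b^2$ is independent of its numerator. Therefore
$$T_{a,b}\,T_{c,a+b}\sim T_{a+c,b},\qquad\text{and so}\qquad\prod_{k=0}^{m-1}T_{1,n-k}\sim T_{m,n-m+1}.\tag{A.2}$$

Finally, for $a\ge1$,
$$\mathbb ET_{a,b}=1+\frac a{b-2}\ \text{ if }b>2,\qquad\mathbb ET_{a,b}=\infty\ \text{ if }b\le2.\tag{A.3}$$
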